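\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\src}{\mathit{in}}
\newcommand{\snk}{\mathit{out}}

\title{The Complexity of Norm Synthesis from Markovian Executions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deciding whether some conditional norm agrees with a set of labelled traces is NP-complete. The traces available to a designer, however, are produced by running a system. We consider independent executions of an unknown, fully observed, time-homogeneous Markov chain. We show that if the labels are determined by one conditional norm, then a single norm with error at most $\varepsilon$ can be found, with high probability, in time polynomial in the number of states, the expected length of an execution and $1/\varepsilon$. If the labels are determined by any fixed number of norms, a finite-state monitor with error at most $\varepsilon$ can be found in polynomial time. Neither result assumes rapid mixing or a lower bound on transition probabilities. Unless $\mathrm{NP}=\mathrm{RP}$, the first result extends neither to chains that remember two states nor to finding three norms when three suffice.
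\end{abstract}

\section{Introduction}

A conditional norm tells the agents in a multi-agent system (MAS) what they must do, or avoid, between a triggering condition and a deadline. Dell'Anna et al.~\cite{source} proposed deriving such norms from records of the system's behaviour, each marked according to whether the system objective was met. They proved that deciding whether some norm agrees with all the records is NP-complete, and named approximate and more tractable forms of synthesis as the next step. The underlying question is whether a designer who can watch a system run is able to find a good norm efficiently.

In this paper, we give a positive answer when the MAS is a Markov chain over the states that norms can describe and the objective can be expressed by norms. A MAS is such a chain whenever the agents follow stationary, possibly randomised, policies in a fully observed stochastic game. The designer knows neither the policies nor the transition probabilities. The designer sees one label for each complete execution, cannot choose the executions, and is not told when a violation happened or which norm was violated. We prove three results, in which `polynomial' refers to the number of states, the expected length of an execution, and the inverse error and failure probabilities.
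\begin{itemize}
\item For every fixed $k$, an objective given by $k$ obligations and prohibitions can be learned in polynomial time. The output is a finite-state monitor (Theorem~\ref{thm:monitor}).
\item If the objective is given by one norm, then the output can be one norm (Theorem~\ref{thm:norm}).
\item Producing norms is NP-hard again if the chain remembers two states, or if $k\geq 3$ and at most $k$ norms may be output (Theorem~\ref{thm:hard}).
\end{itemize}

The main difficulty is to tell whether two histories of the system have different normative consequences. The difference may be spread over exponentially many continuations, none of which is seen twice. We show that any significant difference is visible in a statistic that inspects only $k2^{k+2}$ time points. This fails for general automata: a two-state parity automaton can hide its state from all such statistics. Our proof rests on an erasure lemma (Lemma~\ref{lem:erasure}), which holds for all automata of bounded size and may be of independent use. It says that a signal invisible to these statistics is destroyed by each of many almost disjoint ways of erasing parts of the trace. The effect of the past on $k$ norms is decided at only $k$ places, so it survives most of these erasures.

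Earlier work synthesises norms from a complete model~\cite{shoham}, online in response to conflicts~\cite{morales}, or from use cases supplied by a developer~\cite{corapi}. For conditional norms and labelled traces, \cite{ddnr} give a heuristic revision method. We know of no earlier polynomial-time guarantee in our setting, even for one norm.
The closest results are in learning theory. Shuffle ideals are hard to learn in general, but can be learned under the uniform distribution~\cite{angluin} and under certain Markovian distributions~\cite{chen}. A trace with several opportunities for a violation resembles a multiple-instance example, and \cite{blumkalai} treat the case of independent, identically distributed instances. Bounded-depth circuits, which can express sets of norms, are learnable in quasipolynomial time under high-temperature graphical models~\cite{cgmv}. Our class is smaller, but our bound is polynomial and holds for every chain.
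We build the monitor by state merging, as in \cite{ron,clark}. The bounds for those algorithms, and for spectral methods~\cite{hsu}, depend on a distinguishability or conditioning parameter. Here the required distinguishability is proved. The averaging over erasures is in the spirit of Baker's shifting technique~\cite{baker}. Finally, a single norm defines a tier-based strictly 2-local language, and such languages can be identified in the limit from positive data~\cite{jardine}. That result needs characteristic strings, which a given system may never produce. We instead recombine observed executions, using the splicing operation of~\cite{head}.

\section{Preliminaries}

Let $L$ be a finite propositional language and $S$ a given set of $n$ \emph{states}, that is, assignments to $L$. Any subset of $S$ can be written as a disjunction of state descriptions, so we identify formulas with sets of states. Running times omit a factor polynomial in $|L|$. A \emph{trace} $\rho$ is a nonempty finite sequence of states, $\rho[i]$ is its $i$-th state, and a \emph{segment} is a nonempty contiguous part of a trace. We use the set formulation of norms from Section~3 of \cite{source}.

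\begin{definition}[Conditional Norm]
A \emph{prohibition} $(C,P,D)$ is violated on $\rho$ if there are $i\leq j$ such that $\rho[i]\in C$, $\rho[j]\in P$, and $\rho[l]\notin D$ for all $i<l<j$.
An \emph{obligation} $(C,O,D)$ is violated on $\rho$ if there are $i\leq j$ such that $\rho[i]\in C$, $\rho[j]\in D$, and $\rho[l]\notin O$ for all $i\leq l\leq j$.
Otherwise $\rho$ \emph{obeys} the norm.
\end{definition}

The obligation $(C,O,D)$ is equivalent to the prohibition $(C\setminus O,D\setminus O,O)$. A prohibition $(C,P,D)$ gives each state one of five \emph{roles}. The state is \emph{fatal} if it is in $C\cap P$, a \emph{trigger} if it is in $C\setminus P$, a \emph{check} if it is in $P\setminus C$, a \emph{release} if it is in $D\setminus(C\cup P)$, and \emph{neutral} otherwise. A \emph{window} is a segment consisting of a trigger, zero or more neutral states, and a check.

\begin{lemma}\label{lem:roles}
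A trace violates a norm if and only if it contains a fatal state or a window. Every assignment of roles arises both from a prohibition and from an obligation.
\end{lemma}
\begin{proof}
Fatal states and windows are violations. Conversely, take a violation of $(C,P,D)$ with $j-i$ minimal. If $i=j$, the state is fatal. Otherwise minimality shows that neither end is fatal and that no state between them is in $C\cup P$, so we have a window. For the second claim, let $C$ consist of the triggers and fatal states, $X$ of the checks and fatal states, and $R$ of the releases. Take the prohibition $(C,X,R)$ or the obligation $(C,R,X)$.
\end{proof}

In particular, every segment of a trace that obeys a norm also obeys it.

\begin{definition}[Markov System]
A \emph{Markov system} consists of an initial distribution on $S$ and, for every state, a distribution on $S\cup\{\mathit{stop}\}$ from which the next step is drawn. An \emph{execution} is the trace generated before $\mathit{stop}$. In a system of \emph{memory $r$}, the next step may depend on the last $r$ states (on all states so far, if there are fewer).
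\end{definition}

Systems have memory one unless we say otherwise. The objective is an unknown \emph{target} set of norms. An execution is \emph{positive} if it obeys all of them, and \emph{negative} otherwise. The \emph{error} of a classifier is the probability that it mislabels a random execution. A \emph{monitor} is a deterministic finite automaton over $S$, used as a classifier.

\section{Complexity of Monitor Synthesis}

\begin{definition}
The \emph{monitor synthesis problem for $k$ norms} is the following problem:
\begin{description}
\item[Instance] The set $S$; numbers $T\geq1$ and $\varepsilon,\delta\in(0,1)$; access to independent executions of an unknown Markov system with expected execution length at most $T$, labelled by an unknown target of $k$ norms.
\item[Task] With probability at least $1-\delta$, output a monitor with error at most $\varepsilon$.
\end{description}
\end{definition}

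\begin{theorem}\label{thm:monitor}
For every fixed $k\geq 1$, the monitor synthesis problem for $k$ norms can be solved in time polynomial in $n$, $T$, $1/\varepsilon$ and $\log(1/\delta)$. The degree of the polynomial is $O(k4^k)$.
\end{theorem}

We first prove the erasure lemma, then apply it to norms, and then give the algorithm.

\subsection{Erasing Parts of a Trace}

Let $y=(y_1,\ldots,y_\ell)$, with $\ell\geq1$, be a finite-state Markov chain whose transition probabilities $p_t(a,b)$ may depend on the time $t$. A \emph{site} is a pair $(t,a)$ of a time and a state, and $y$ \emph{visits} it if $y_t=a$. For a set $Z$ of sites, $\chi_Z(y)$ is $1$ if $y$ visits every site in $Z$, and $0$ otherwise. For a set $J$ of sites, $y^J$ is obtained from $y$ by replacing $y_t$ with a blank whenever $(t,y_t)\in J$.

We consider functions of the form
\begin{equation}\label{eq:g}
g(y)=\alpha M(y_1)\cdots M(y_\ell)\one .
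\end{equation}
Here $\alpha\in\mathbb{R}^w$ is a row vector with $\|\alpha\|_1\leq1$, each $M(a)$ is a $w\times w$ matrix whose rows have $\ell_1$ norm at most $1$, and $\one$ is the all-ones column. Let $K$ be at least $w(N+2)$, where $N$ is the number of sites. For an integer $d\geq1$ and $0<\zeta\leq1$, put
\begin{equation}\label{eq:eta}
\tau=\frac{\zeta}{32K^4},\qquad \eta=\Big(\frac{\tau}{K}\Big)^{d}.
\end{equation}

\begin{lemma}[Erasure]\label{lem:erasure}
Suppose that $|\E[g\chi_Z]|\leq\eta$ for every set $Z$ of at most $d$ sites. Then there are sets of sites $J_0,\ldots,J_{d-1}$, with no site in more than $w$ of them, such that
\[
\big|\E[g(y)\,\psi(y^{J_m})]\big|\leq\zeta
\]
for every $m$ and every function $\psi$ with values in $[-1,1]$.
\end{lemma}

\begin{proof}
The proof has five steps. The purpose of each is given in square brackets. Matrices act on row vectors, and $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

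\medskip\noindent\textbf{Step 1} [write the statistics as sums over paths].
Form a layered graph whose nodes are the sites, a source $\src$ at time $0$ and a sink $\snk$ at time $\ell+1$. Each site has $w$ coordinates, and the source and sink have one each, so there are at most $K$ coordinates in all. The edges carry matrices:
\[
\src\to(1,a):\ \Pr[y_1=a]\,\alpha M(a),\qquad
(t,a)\to(t+1,b):\ p_t(a,b)M(b),\qquad
(\ell,a)\to\snk:\ \one .
\]
The weight $\mathrm{wt}(\pi)$ of a path $\pi$ is the product of its matrices. The path from $\src$ to $\snk$ that spells $y$ has weight $\Pr[y]g(y)$. If $\Pr(\pi)$ is the probability of following $\pi$ from its first node, then for every row vector $v$
\begin{equation}\label{eq:contract}
\|v\,\mathrm{wt}(\pi)\|_1\leq\Pr(\pi)\,\|v\|_1 .
\end{equation}
Let $G(z,z')$ be the total weight of the paths of positive length from $z$ to $z'$.

For a site $z$ and $m\geq0$, let $U^m_z$ be the matrix with one row
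\[
G(\src,z_1)G(z_1,z_2)\cdots G(z_j,z)
\]
for each $0\leq j\leq m$ and each sequence of sites $z_1,\ldots,z_j$ at increasing times before that of $z$. For $j=0$ the row is $G(\src,z)$. Let $U^m_{\src}$ be the $1\times1$ matrix $(1)$. Then $U^m_z$ has at most $K^m$ rows, and the following hold.
\begin{itemize}
\item[(a)] $U^m_z$ consists of some of the rows of $U^{m+1}_z$.
\item[(b)] If the site $z'$ is later than $z$, then $U^m_zG(z,z')$ consists of some of the rows of $U^{m+1}_{z'}$.
\item[(c)] Each entry of $U^m_zG(z,\snk)$ equals $\E[g\chi_Z]$ for some $Z$ with $|Z|\leq m+1$.
\end{itemize}

\noindent\textbf{Step 2} [erase the sites where one more observation increases the rank].
Let $r_m(z)$ be the number of singular values of $U^m_z$ that are at least $\tau^m$. Adding rows cannot decrease a singular value, and the threshold decreases with $m$. Hence $r_0(z)\leq r_1(z)\leq\cdots\leq w$. Let $J_m$ be the set of sites with $r_m(z)<r_{m+1}(z)$. No site is in more than $w$ of these sets.

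Fix $m<d$, and let $W$ be the set of nodes outside $J_m$, including $\src$ and $\snk$. For $z\in W\setminus\{\snk\}$, let $V_z$ be the span of the top $r_m(z)$ right singular vectors of $U^m_z$. In particular $V_{\src}=\mathbb{R}$. Let $V_{\snk}=\{0\}$. Every unit vector in $V_z$ has the form $cU^m_z$ with $\|c\|\leq\tau^{-m}$.

\medskip\noindent\textbf{Step 3} [$G$ almost preserves these subspaces].
We claim that for $z,z'\in W$ and every unit vector $e\in V_z$, the vector $eG(z,z')$ is within Euclidean distance $2\tau\sqrt w$ of $V_{z'}$. We may assume that $z'$ is later than $z$, since otherwise $G(z,z')=0$. If $z'=\snk$, then (c) gives
$|eG(z,\snk)|\leq\tau^{-m}K^{m/2}\eta\leq\tau$.

If $z'$ is a site, let $V^+$ be the span of the top $r_{m+1}(z')$ right singular vectors of $U^{m+1}_{z'}$. The remaining singular values are below $\tau^{m+1}$. So every vector $cU^{m+1}_{z'}$ with $\|c\|\leq\tau^{-m}$ is within $\tau$ of $V^+$. By (b) this applies to $eG(z,z')$, and by (a) it applies to every unit vector of $V_{z'}$. As $z'\notin J_m$, the spaces $V_{z'}$ and $V^+$ have the same dimension. The largest principal angle between such spaces is symmetric, so every unit vector of $V^+$ is also within $\tau$ of $V_{z'}$. By \eqref{eq:contract}, $\|eG(z,z')\|\leq\|e\|_1\leq\sqrt w$. The distance from $eG(z,z')$ to $V_{z'}$ is therefore at most $\tau+\tau\sqrt w$, which proves the claim.

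From now on, regard $G$ as a block matrix indexed by $W\times W$. Let $\Pi$ be the orthogonal projection onto $V=\bigoplus_{z\in W}V_z$, and let $\Pi^\perp=I-\Pi$. Since $|W|\leq K/w$, the claim gives
\begin{equation}\label{eq:G}
\|\Pi G\Pi^\perp\|\leq |W|\cdot2\tau\sqrt w\leq2\tau K .
\end{equation}

\noindent\textbf{Step 4} [the same holds for the move to the \emph{next} node of $W$].
For $z,z'\in W$, let $F(z,z')$ be the total weight of the paths of positive length from $z$ to $z'$ with no inner node in $W$. Splitting a path at the next node of $W$ that it reaches gives $G=F+FG$. Thus $R=I+G$ has inverse $Y=I-F$. For fixed $z$, the paths counted in the blocks $F(z,\cdot)$ are mutually exclusive events. By \eqref{eq:contract}, every row of $F$ has $\ell_1$ norm at most $1$. Hence $\|Y\|\leq1+\sqrt K\leq2\sqrt K$.

Write $R$ and $Y$ as $2\times2$ block matrices with respect to $V\oplus V^\perp$. The identity $RY=I$ gives
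\[
R_{11}Y_{11}=I-R_{12}Y_{21},\qquad R_{11}Y_{12}=-R_{12}Y_{22}.
\]
By \eqref{eq:G}, $\|R_{12}\|\leq2\tau K$, so $\|R_{12}Y_{21}\|\leq1/2$. The first equation now shows that the square matrix $R_{11}$ is invertible, with $\|R_{11}^{-1}\|\leq2\|Y\|$. The second then gives
\begin{equation}\label{eq:F}
\|\Pi F\Pi^\perp\|=\|Y_{12}\|\leq2\|Y\|^2\|R_{12}\|\leq16\tau K^2 .
\end{equation}

\noindent\textbf{Step 5} [the errors accumulate additively].
A \emph{history} $h$ is a sequence of nodes of $W$ at increasing times, starting with $\src$. It is \emph{complete} if it ends with $\snk$. Let $v_h$ be the product of the blocks of $F$ along $h$, with $v_{(\src)}=1$. If $h$ ends at $z$, let $\Delta(h)$ be the $\ell_1$ distance from $v_h$ to $V_z$. Then $\Delta((\src))=0$, and $\Delta(h)=|v_h|$ for complete $h$.

Let $h$ be incomplete and end at $z$. Write $v_h=e+u$ with $e\in V_z$ and $\|u\|_1=\Delta(h)$. As $\Delta(h)\leq\|v_h\|_1$, we have $\|e\|\leq2\|v_h\|_1$. Extend $e$ and $u$ by zeros outside the block $z$. Summing over the one-node extensions of $h$ and using \eqref{eq:F},
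\[
\sum_{z'}\Delta(hz')\leq\|uF\|_1+\|eF\Pi^\perp\|_1\leq\Delta(h)+32\tau K^{5/2}\|v_h\|_1 .
\]
Add these inequalities over all incomplete histories. The terms $\Delta(h)$ with $h$ incomplete cancel. By \eqref{eq:contract}, the sum of $\|v_h\|_1$ over the histories ending at any one node is at most $1$. Therefore
\[
\sum_{h\text{ complete}}|v_h|\leq32\tau K^{7/2}\leq\zeta .
\]
The erased trace $y^{J_m}$ determines, and is determined by, the complete history $h$ that lists the nodes of $W$ on the path of $y$. Moreover $v_h$ is the sum of $\Pr[y]g(y)$ over all $y$ with history $h$. So $\E[g(y)\psi(y^{J_m})]$ is a combination of the numbers $v_h$ with coefficients in $[-1,1]$, and the lemma follows.
\end{proof}

\subsection{Detecting the Effect of the Past}

By Lemma~\ref{lem:roles}, a norm can be checked using one bit, which says whether it is \emph{active}. Initially it is not. A trigger makes it active, a release makes it inactive, and a neutral state changes nothing. A check is a violation if the norm is active, and changes nothing otherwise. A fatal state is always a violation.

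For $k$ norms, let $w=2^k$ and index coordinates by sets $q$ of active norms. Let $M(a)_{q,q'}$ be $1$ if reading $a$ from $q$ causes no violation and leads to $q'$, and $0$ otherwise. The $q$-th entry of $M(y_1)\cdots M(y_\ell)\one$ is then $1$ if reading $y$ from $q$ causes no violation, and $0$ otherwise.

\begin{lemma}\label{lem:detect}
Let $g$ be given by \eqref{eq:g} with these matrices, let $d=4kw$, and let $\eta$ be given by \eqref{eq:eta}. If $|\E[g\chi_Z]|\leq\eta$ for every set $Z$ of at most $d$ sites, then $\E|g|\leq2\zeta$.
\end{lemma}
\begin{proof}
Let $B(y)$ be the set of norms for which the first non-neutral state of $y$ exists and is a check. Extend $B$ to erased traces by treating blanks as neutral. Reading $y$ from $q$ causes no violation exactly when $y$ obeys all the norms and $q\cap B(y)=\emptyset$. Hence
\[
g(y)=\begin{cases}\sum_{q:\,q\cap B(y)=\emptyset}\alpha_q&\text{if $y$ obeys all the norms,}\\ 0&\text{otherwise.}\end{cases}
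\]
For any trace $y$, erased or not, let $\psi(y)$ be the sign of the sum in the first line. For unerased $y$ we have $g(y)\psi(y)=|g(y)|$.

Take the sets $J_m$ from Lemma~\ref{lem:erasure}, and fix $y$. For each norm, mark the site of the first non-neutral state of $y$, if there is one. At most $k$ sites are marked, so at most $kw=d/4$ of the sets $J_m$ contain a marked site. For every other $m$ we have $B(y^{J_m})=B(y)$. Thus
\[
\frac1d\sum_{m<d}g(y)\psi(y^{J_m})\geq\frac34|g(y)|-\frac14|g(y)|=\frac12|g(y)| .
\]
By Lemma~\ref{lem:erasure}, the expectation of the left-hand side is at most $\zeta$.
\end{proof}

The lemma also holds for $\ell=0$, by taking $Z=\emptyset$.

\subsection{Constructing the Monitor}

\begin{proof}[Proof of Theorem~\ref{thm:monitor}]
Let $H=\lceil2T/\varepsilon\rceil$. An execution is longer than $H$ with probability at most $\varepsilon/2$. Ignore such executions, and pad the others to length $H$ with a new state $\bot$ that is neutral for every norm. This amounts to conditioning the padded chain on being at $\bot$ at time $H+1$, which preserves the Markov property. We obtain a Markov chain $x=(x_1,\ldots,x_H)$ with time-dependent transitions, and it suffices to achieve error $\varepsilon/2$ on it. Below, $n$ counts $\bot$ too, and $f(x)$ is $1$ if $x$ is positive and $0$ otherwise. Put
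\[
w=2^k,\qquad d=4kw,\qquad K=w(nH+2),\qquad \zeta=\frac{\varepsilon}{40H}.
\]
Take $\eta$ from \eqref{eq:eta}, and put $\kappa=n(9/\eta)^w$ and $\gamma=\zeta/(3n\kappa)$.

\medskip\noindent\textbf{Signatures.}
Let $c$ be a set of prefixes of length $t$ that all end in the same state and have positive total probability. Conditioning on $c$ means conditioning on $(x_1,\ldots,x_t)\in c$. Let $\alpha_c(q)$ be the probability, given $c$, that the prefix contains no violation and has active set $q$. The prefix and the continuation $y=(x_{t+1},\ldots,x_H)$ are independent given $c$. So the probability of a positive label given $c$ and $y$ is
\[
f_c(y)=\alpha_cM(x_{t+1})\cdots M(x_H)\one .
\]
The \emph{signature} of $c$ is the list of the numbers $\E[f\chi_Z\mid c]=\E[f_c(y)\chi_Z\mid c]$, where $Z$ ranges over the sets of at most $d$ sites after time $t$. These numbers can be estimated from labelled executions. We compare signatures in the maximum norm. If $c$ and $c'$ end at the same time in the same state, their continuations have the same distribution, and:
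\begin{itemize}
\item[(i)] their signatures are within $\|\alpha_c-\alpha_{c'}\|_1$ of each other;
\item[(ii)] if their signatures are within $2\eta$, then $\E_y|f_c(y)-f_{c'}(y)|\leq4\zeta$.
\end{itemize}
Statement (i) is immediate, and (ii) is Lemma~\ref{lem:detect} with $\alpha=(\alpha_c-\alpha_{c'})/2$.

\medskip\noindent\textbf{The algorithm.}
The states of the monitor are \emph{classes} of prefixes, together with a rejecting sink. At time $0$ there is one class, containing the empty prefix. For $t=1,\ldots,H$, do the following with fresh samples.
\begin{enumerate}
\item For each class $c$ at time $t-1$ and each state $a$, form the \emph{candidate} $ca$ by appending $a$ to the prefixes in $c$. Estimate its probability to within $\gamma$. If the estimate is below $2\gamma$, send the candidate to the sink.
\item Estimate the signature of every remaining candidate to within $\eta/8$.
\item For each $a$, choose a maximal set of \emph{representatives} among the remaining candidates ending in $a$, subject to their estimated signatures being more than $\eta/2$ apart. Assign each of these candidates to a representative whose estimated signature is within $\eta/2$ of its own. The union of the candidates assigned to one representative is a class at time $t$.
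\end{enumerate}
On reading $a$, the monitor moves from $c$ to the class or sink that received $ca$. For a class $c$ at time $H$, $f_c$ is a number. Estimate it to within $1/4$, and accept if the estimate is at least $1/2$. An unpadded trace is accepted if its padding would be. Traces longer than $H$ are sent to the sink.

\medskip\noindent\textbf{Running time.}
Suppose the estimates are accurate. Two representatives for the same $a$ have signatures more than $\eta/4$ apart. By (i), their vectors $\alpha_c$ are more than $\eta/4$ apart in the $\ell_1$ unit ball of $\mathbb{R}^w$. Comparing volumes, there are at most $(1+8/\eta)^w$ of them. So there are at most $\kappa$ classes at each time, and the algorithm can abort if this bound is exceeded.

There are then at most $n\kappa$ candidates at each time, each signature has at most $K^d$ entries, and every event conditioned on has probability at least $\gamma$. By Hoeffding's inequality and a union bound, all estimates are accurate with probability at least $1-\delta$, at a cost bounded by a fixed polynomial in $H$, $\kappa$, $K^d$, $1/\gamma$, $1/\eta$ and $\log(1/\delta)$. In terms of $n$, $T$ and $1/\varepsilon$, the degree is $O(dw)=O(k4^k)$.

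\medskip\noindent\textbf{Error.}
Let $\Phi_t(x)=f_c(x_{t+1},\ldots,x_H)$ if the monitor is in class $c$ at time $t$, and $\Phi_t(x)=0$ if it is in the sink. Then $\Phi_0=f$. The Markov property gives $\alpha_{ca}=\alpha_cM(a)$, so $\Phi_{t-1}$ equals $f_{ca}$ on the candidate $ca$.

Two candidates in the same class have signatures within $2\eta$ of each other. The function $f_{c'}$ of a class $c'$ is a convex combination of the functions of its candidates. By (ii), the expectation of $|\Phi_t-\Phi_{t-1}|$ given any retained candidate is at most $4\zeta$. The candidates sent to the sink at time $t$ have total probability at most $3\gamma n\kappa=\zeta$. Hence $\E|\Phi_t-\Phi_{t-1}|\leq5\zeta$, and $\E|\Phi_H-f|\leq5H\zeta$. Whenever the monitor is wrong, $|\Phi_H-f|\geq1/4$. Its error is therefore at most $20H\zeta=\varepsilon/2$.
\end{proof}

The proof allows transition probabilities that depend on time. It also covers any fixed memory $r$: use the last $r$ states as a single state, with the roles of the most recent one. Finally, suppose that each label is flipped independently with a known probability $\beta<1/2$. If $\tilde f$ is the observed label, then $(\tilde f-\beta)/(1-2\beta)$ is an unbiased estimate of $f(x)$. The algorithm uses labels only in averages, so, as in \cite{kearns}, it still works, at an extra cost polynomial in $1/(1-2\beta)$.

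\section{Complexity of Norm Synthesis}

A monitor predicts whether the objective is met, but it is not a norm that can be announced to the agents. We now show how to obtain one when the target is a single norm.

\begin{definition}
The \emph{Markovian norm synthesis problem} is the following problem:
\begin{description}
\item[Instance] An instance of the monitor synthesis problem for one norm.
\item[Task] With probability at least $1-\delta$, output a single conditional norm with error at most $\varepsilon$.
\end{description}
\end{definition}

\begin{theorem}\label{thm:norm}
The Markovian norm synthesis problem can be solved in time polynomial in $n$, $T$, $1/\varepsilon$ and $1/\delta$. The output can be given as a prohibition or as an obligation.
\end{theorem}

We show that synthesis is easy once certain recombinations of the observed traces have been labelled, and then that a monitor can supply those labels.

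\subsection{Synthesis from Splices}

If a trace $p$ ends in the state with which a trace $s$ begins, let $p\circ s$ be their concatenation with the shared state written once. Let $\Gamma_T$ and $\Gamma_F$ be lists of positive and negative traces, possibly with repetitions. A \emph{splice} is a trace $p\circ u\circ s$, where $p$ is a prefix of an entry of $\Gamma_T$, the \emph{middle} $u$ is a segment of an entry of $\Gamma_F$, and $s$ is a suffix of a different entry of $\Gamma_T$. There are polynomially many splices.

\begin{lemma}\label{lem:splice}
Suppose that the target is a single norm, and that every state occurring in $\Gamma_T$ occurs in at least three of its entries. Given the labels of all splices, one can compute in polynomial time a prohibition such that
\begin{description}
\item[Pos] every entry of $\Gamma_T$ obeys it;
\item[Neg] every entry of $\Gamma_F$ violates it.
\end{description}
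\end{lemma}

\begin{proof}
Roles and windows refer to the target. Call a trace \emph{open} if its last non-neutral state exists and is a trigger, and \emph{exposed} if its first non-neutral state exists and is a check. For positive traces $p$ and $s$, Lemma~\ref{lem:roles} gives:
\begin{itemize}
\item[(a)] If $p\circ s$ is defined, it is negative exactly when $p$ is open and $s$ is exposed. In that case the shared state is neutral.
\item[(b)] A trace consisting of $p$, zero or more neutral states, and $s$ is negative exactly when $p$ is open and $s$ is exposed.
\end{itemize}
Let $S^+$ be the set of states occurring in $\Gamma_T$. The construction is as follows.
\begin{itemize}
\item Let $X$ be the set of states $a$ for which there are traces $p,p'$ ending in $a$ and $s,s'$ beginning with $a$ such that $p\circ s$ is a negative splice, while $p\circ s'$ and $p'\circ s$ are positive splices. [Then $p$ and $s$ are positive, so $a$ is neutral by (a).]
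\item A \emph{gap} is a segment of an entry of $\Gamma_F$, of length at least two, whose two ends are in $S^+\setminus X$ and whose inner states are in $X$. It is \emph{forbidden} if every splice with this middle is negative.
\item Output the prohibition $(C,P,S\setminus X)$. Here $C$ consists of $S\setminus S^+$ and the first states of forbidden gaps, and $P$ consists of $S\setminus S^+$ and the last states of forbidden gaps.
\end{itemize}
This takes polynomial time, since $X$ can be found by trying all triples of splices and all cutting positions.

Call $a\in S^+$ \emph{always open} if every prefix of an entry of $\Gamma_T$ that ends in $a$ is open. Call it \emph{always exposed} if every suffix of an entry of $\Gamma_T$ that begins with $a$ is exposed. Consider a gap from $a$ to $b$. Every such prefix ending in $a$ can be paired with a suffix beginning with $b$ from a different entry, and conversely. By (b), the gap is forbidden if and only if $a$ is always open and $b$ is always exposed.

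For \textbf{Pos}, suppose that an entry $\rho$ of $\Gamma_T$ violates the output at positions $i\leq j$. Its states lie in $S^+$, so $\rho[i]$ is always open and $\rho[j]$ is always exposed. The states between them are in $X$, and hence neutral. Then $\rho$ is negative, by (a) if $i=j$ and by (b) if $i<j$. This is a contradiction.

For \textbf{Neg}, let $\rho$ be an entry of $\Gamma_F$. A state outside $S^+$ lies in $C\cap P$, so we may assume that all states of $\rho$ are in $S^+$. None of them is fatal, so $\rho$ contains a window. We claim that every inner state $a\notin X$ of this window is always open or always exposed.

If not, entries of $\Gamma_T$ supply a prefix $p'$ ending in $a$ that is not open, and a suffix $s'$ beginning with $a$ that is not exposed. Split the window at $a$ as $u\circ u'$. Choose a prefix $p_0$ ending in the first state of the window, from an entry of $\Gamma_T$ other than that of $s'$. Choose a suffix $s_0$ beginning with the last state of the window, from an entry other than those of $p_0$ and $p'$. These choices are possible because each state occurs in three entries. Now $p=p_0\circ u$ is positive and open, and $s=u'\circ s_0$ is positive and exposed. The traces $p\circ s$, $p\circ s'$ and $p'\circ s$ are splices. By (a), the first is negative and the other two are positive. Thus $a\in X$, a contradiction.

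List in order the states of the window that are not in $X$. The list begins with the trigger, which is always open, and ends with the check, which is always exposed. Take the earliest item after the first that is always exposed. By the claim, the preceding item is always open. These two items are the ends of a forbidden gap, so $\rho$ violates the output.
\end{proof}

\subsection{Synthesis from Executions}

A particular splice may be exponentially unlikely, so we cannot wait for it to be observed. However, a splice of random executions is no more likely than a random execution to be mislabelled by a given monitor.

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Put
\[
m=\Big\lceil\frac8\varepsilon\Big(3n+\ln\frac4\delta\Big)\Big\rceil,\qquad
H=\Big\lceil\frac{4mT}\delta\Big\rceil,\qquad
\varepsilon'=\frac{\delta}{8m^3H^4}.
\]
Use Theorem~\ref{thm:monitor} to obtain a monitor with error at most $\varepsilon'$, with failure probability $\delta/4$. Then draw $m$ fresh executions. Except with probability $\delta/4$, all have length at most $H$.

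Fix three distinct indices in the sample, and call the corresponding executions $\rho_1,\rho_2,\rho_3$. Fix positions $i$, $j\leq j'$ and $l$, all at most $H$. When it is defined, let
\[
\sigma=\rho_1[1..i]\circ\rho_2[j..j']\circ\rho_3[l..\,].
\]
We claim that for every trace $\rho$, the probability that $\sigma$ is defined and equals $\rho$ is at most the probability $\mu(\rho)$ that an execution equals $\rho$. Indeed, $\rho$ determines the three pieces, and they come from independent executions. Multiplying their probabilities gives the initial probability of $\rho$, each of its transition probabilities, its stopping probability, and two further factors. These two factors are the probabilities that $\rho_2[j]$ and $\rho_3[l]$ are the required states. The other factors multiply to $\mu(\rho)$, because transition probabilities do not depend on time. This proves the claim.

So $\sigma$ is defined and mislabelled by the monitor with probability at most $\varepsilon'$. By a union bound, except with probability $(m^3H^4+m)\varepsilon'\leq\delta/4$, the monitor is correct on all these traces and on the $m$ executions themselves.

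Use the monitor to divide the executions into $\Gamma_T$ and $\Gamma_F$. While some state occurs in exactly one or two entries of $\Gamma_T$, delete those entries. Each round removes a state from $\Gamma_T$ for good, so at most $2n$ entries are deleted. Apply Lemma~\ref{lem:splice}, with the monitor labelling the splices. The resulting prohibition mislabels at most $2n\leq\varepsilon m/2$ of the $m$ executions.

We finish with the usual counting argument. By the Chernoff bound, a fixed prohibition with error above $\varepsilon$ does this well with probability at most $e^{-\varepsilon m/8}$. There are $8^n$ prohibitions, and $8^ne^{-\varepsilon m/8}\leq\delta/4$. The four failure probabilities add up to at most $\delta$. Lemma~\ref{lem:roles} converts the output into an obligation if one is wanted.
\end{proof}

Observed labels are used only to learn the monitor, so Theorem~\ref{thm:norm} tolerates the same label noise as Theorem~\ref{thm:monitor}. It also gives exact solutions to the problem of \cite{source} on data from such a system. Let $\Gamma$ be a random set of $m$ executions labelled by one norm, and run the algorithm on further executions with $\varepsilon=\delta/m$. With probability at least $1-2\delta$, the output classifies every trace in $\Gamma$ correctly.

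\section{Complexity of Two Extensions}

Theorem~\ref{thm:monitor} allows several norms and any fixed memory. We now show that the corresponding extensions of Theorem~\ref{thm:norm} are hard.

\begin{theorem}\label{thm:hard}
Unless $\mathrm{NP}=\mathrm{RP}$, neither of the following variants of the Markovian norm synthesis problem can be solved in time polynomial in $n$, $T$, $1/\varepsilon$ and $1/\delta$:
\begin{enumerate}
\item the system has memory two, and the target and the output are single norms;
\item the system has memory one, and the target and the output each consist of at most $k$ norms, for any fixed $k\geq3$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we construct a source of labelled executions, run the supposed algorithm for its allotted time with $\delta=1/3$, and check its output. This places an NP-complete problem in RP.

For the first variant we use Theorem~1 of \cite{source}: it is NP-complete to decide whether some prohibition classifies a given labelled set $\Gamma$ of traces correctly. Add new states $s'$ and $t'$, extending $L$ as needed, and form $\Gamma'$ as follows.
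\begin{itemize}
\item Replace each trace $(a_1,\ldots,a_l)$ of $\Gamma$ by $(a_1,e_1,\ldots,a_l,e_l)$ with the same label, using a new state $e_i$ for every position of every trace.
\item For each such state $e$, add the positive traces $(s',e)$ and $(e,t')$ and the negative trace $(s',e,t')$. [In any solution the last trace must be a window, so $e$ is neutral.]
\end{itemize}
Neutral states do not affect violations, so a solution for $\Gamma'$ is a solution for $\Gamma$. Conversely, a solution for $\Gamma$ extends to $\Gamma'$ by making $s'$ a trigger, $t'$ a check and every $e$ neutral. A pair of consecutive states in $\Gamma'$ either has the form $(e,t')$, after which the trace always stops, or determines the entire prefix that ends with it. So the uniform distribution on $\Gamma'$ is generated by a system of memory two. With $\varepsilon=1/(2|\Gamma'|)$, a successful output classifies all of $\Gamma'$ correctly.

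For the second variant we adapt the colouring reduction of Pitt and Valiant~\cite{pitt}. Take a graph with $N$ vertices, none of them isolated. The states are the vertices and two further states $s$ and $t$. The system starts at $s$ and moves to a uniformly random vertex. From a vertex it moves to $t$ with probability $1/2$, and otherwise to a uniformly random neighbour. It stops after $t$. The expected length is $4$. Label an execution negative exactly when it has the form $(s,v,t)$.

If the graph has a proper colouring with classes $X_1,\ldots,X_k$, these labels are given by the $k$ prohibitions $(\{s\},\{t\},S\setminus X_i)$. Conversely, take at most $k$ norms with error at most $1/(5N^2)$. They are correct on all executions $(s,v,t)$ and $(s,u,v,t)$, since each has probability at least $1/(4N^2)$. Colour $v$ by a norm that is violated on $(s,v,t)$. Both $(s,v)$ and $(v,t)$ are segments of executions that obey this norm, so it makes $s$ a trigger, $v$ neutral and $t$ a check. If adjacent vertices $u$ and $v$ had the same colour, that norm would be violated on the positive execution $(s,u,v,t)$. So we obtain a proper $k$-colouring.
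\end{proof}

Allowing $k$ to grow in Theorem~\ref{thm:monitor} meets a different obstacle. Consider a system that starts at $s$, passes through a uniformly random literal for each of the variables $z_1,\ldots,z_N$ in turn, and ends at $t$. A conjunction of literals is true exactly when the prohibition $(\{s\},\{t\},D)$ is violated, where $D$ consists of the opposite literals. A bound polynomial in $k$ as well would therefore give a polynomial-time algorithm for learning DNF formulas from uniformly random examples.

\section{Conclusions}

We studied norm synthesis from independent executions of a fully observed Markov system. If one norm determines the labels, an accurate norm can be found in polynomial time. If a fixed number of norms determine them, an accurate monitor can be found in polynomial time. In the two hard variants of Theorem~\ref{thm:hard} a monitor can still be learned efficiently, so their difficulty comes from the required form of the output.

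Our bounds have large exponents and are polynomial in the number of states, which may be exponential in $|L|$. They measure error on the observed system, before agents react to a new norm. We leave open whether a fixed number of norms can be learned as a polynomially larger set of norms, whether minimal revision is tractable on Markovian data, and whether Theorem~\ref{thm:monitor} extends to all LTL formulas with a fixed number of temporal operators.

\end{document}
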